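# Sharp Error Constants for Two-Step and Multi-Step Newton-Type Methods on Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-step Newton-type methods weighted by the ratio of successive residuals use one Jacobian and two function values per step. We determine how accurate such a step can be for a twice continuously differentiable gradient system near a nondegenerate minimum. Errors and residuals are measured in the Hessian metric, scaled so that the worst-case error constant of Newton's method is 1. The residual-ratio weights then lower the third-order constant of the two-step Newton method from $2$ to $\sqrt3/2$. In dimension at least three, no scalar or operator weights computed from the same data do better. With one Jacobian at the starting point and $k\ge2$ function values, the best constant among deterministic methods without memory is $(\sqrt3/2)^{k-1}$ in dimension at least $2k$. For general systems it is $2^{k-1}$. In infinite dimension, assuming only a Lipschitz Jacobian, we also find the best linear rate obtainable from that one Jacobian. The proofs rest on an exact description of the possible differences between two values of a Lipschitz Hessian.

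**Keywords:** two-step methods; gradient system; error constant; lower bound; Lipschitz Hessian; Hilbert space

**MSC:** 65H10; 49M15; 47J25; 65Y20

## 1. Introduction

Let $H$ be a real Hilbert space of dimension at least two. We consider the equation

$$F(x)=0, \tag{1}$$

where $F:H\to H$ is Fréchet differentiable. We call (1) a *gradient system* if every $F'(x)$ is self-adjoint. This is the case for the optimality conditions of smooth unconstrained minimization.

Argyros, Shakhno and Shakhov [1] gave local and semi-local convergence theorems for the family

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=x_n-p_nF'(x_n)^{-1}F(x_n)-q_nF'(x_n)^{-1}F(y_n),\end{aligned} \tag{2}$$

in which $p_n$ and $q_n$ are linear operators. The choice $p_n=q_n=I$ is the two-step Newton method [2]. The members tested in [1] are due to Cordero et al. [3] and to Singh and Sharma [4]. With $b_n=\|F(y_n)\|^2/\|F(x_n)\|^2$, their weights are, respectively,

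$$p_n=1+\frac{2b_n}{1+\lambda b_n},\quad q_n=\frac1{1+\lambda b_n},\qquad\text{and}\qquad p_n=q_n=\Psi(b_n),$$

where $\lambda\in\mathbb R$, $\Psi(0)=1$ and $\Psi'(0)=2$. We call (2) a *residual-ratio method* if its weights are real functions of $b_n$ that equal $1$ at zero and satisfy

$$p(b)=1+2b+o(b),\qquad q(b)=1+O(b)\qquad(b\to0). \tag{3}$$

The analysis in [1] sees the weights only through bounds on $\|I-p_n\|$ and $\|q_n\|$, so it cannot detect any cancellation they produce. The weights were proposed in order to reach order four, and for a single equation they do remove the cubic error term. For systems that term can survive, as in Example 1 below. We therefore ask how small it can be made.

When $F'(x_n)$ is self-adjoint and positive definite, we use the inner product $\langle F'(x_n)\,\cdot,\cdot\rangle$ and the operator $F'(x_n)^{-1}F$. The ratio becomes

$$b_n=\frac{\langle F'(x_n)^{-1}F(y_n),F(y_n)\rangle}{\langle F'(x_n)^{-1}F(x_n),F(x_n)\rangle}, \tag{4}$$

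which requires no further linear solve. After a translation and a dilation, a step starts at $0$, with $F'(0)=I$ and $\|F''\|\le2$. Newton's method then has error at most $\|x^*\|^2$. Table 1 gives the sharp constants for steps with more function values.

**Table 1.** Least $C$ in the worst-case bound $(C+o(1))\|x^*\|^{k+1}$ for one deterministic step using $F'(0)$ and $k\ge2$ values of $F$. Here $F''$ has a fixed modulus of continuity and $\dim H\ge2k$.

| Step | General systems | Gradient systems |
|---|---|---|
| Two-step Newton ($k=2$) | $2$ | $2$ |
| Residual-ratio ($k=2$) | $4$ | $\sqrt3/2$ |
| Best possible, $k=2$ | $2$ | $\sqrt3/2$ |
| Best possible, any $k$ | $2^{k-1}$ | $(\sqrt3/2)^{k-1}$ |

Thus the weights (3) double the worst-case error on general systems, but are optimal on gradient systems.

The factor $\sqrt3/2$ arises because the Lipschitz inequality does not describe pairs of Hessians exactly. For example, let $F'$ have Lipschitz constant $2$ on $\mathbb R^3$, and prescribe

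$$F'(t,0,0)-F'(0)=2t\operatorname{diag}(0,s,-s),\qquad t>0.$$

The Lipschitz inequality permits $|s|\le1$. By Theorem 1, a gradient system with these data exists exactly when $|s|\le\sqrt3/2$.

The closest earlier work that we know is that of Hildebrand [5] on the worst case of one damped Newton step for self-concordant functions. He introduced the set of matrices that occurs in Theorem 1(ii), enclosed it in the operator unit ball, and parametrized its boundary in dimension two. Our extremal systems need higher dimensions, and we determine this set in all of them. Rubbens et al. [6] obtained exact interpolation conditions for Lipschitz second derivatives in one variable and left several variables open. Theorem 1 settles the case of two Hessians with no prescribed function or gradient values.

Reuse of one Jacobian goes back to [2,7]. Its global complexity in optimization is studied in [8,9], and upper bounds on the order for a given number of evaluations are proved in [10]. Those results concern exponents, whereas ours concern exact constants and rates. Our lower bounds use the resisting-oracle technique of Nemirovsky and Yudin [11], with chain-structured examples as in [12,13].

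Section 2 describes pairs of Hessians. Section 3 proves the entries of Table 1, and Section 4 finds the optimal rate from a starting point at a fixed distance. Examples and conclusions follow in Sections 5 and 6.

## 2. The Lipschitz Condition for Gradient Systems

A bounded bilinear map $B:H\times H\to H$ is called *totally symmetric* if $\langle B(u,v),w\rangle$ is symmetric in its three arguments. We use Banach's theorem [14]: the norm of a bounded symmetric multilinear form $M$ on a real Hilbert space equals $\sup_{\|z\|=1}|M(z,\dots,z)|$.

Given $a\in[-1,1]$, let $m$ be the solution of $3m-4m^3=a$ in $[-\frac12,\frac12]$. Define

$$\rho=\frac{\sqrt3}2\sqrt{1-m^2},\qquad \kappa=\frac{\sqrt{1-4m^2/3}}{1-m^2},\qquad d=\frac{a-m/2}{\rho},\qquad \mu_\pm=-\frac m2\pm\rho. \tag{5}$$

These are continuous functions of $a$, and

$$\tfrac34\le\rho\le\tfrac{\sqrt3}2,\qquad\kappa\ge1. \tag{6}$$

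The numbers $\mu_-,m,\mu_+$ are the three roots of $3\mu-4\mu^3=a$. Hence $\frac12\le\pm\mu_\pm\le1$, with strict inequalities if $|a|<1$. For each root $\mu$ we have

$$1-a^2=(1-\mu^2)(1-4\mu^2)^2,\qquad 1-d^2=\kappa^2(1-a^2). \tag{7}$$

The second identity follows from the first, with $\mu=m$, and from $\rho^2-(a-m/2)^2=\frac14(1-4m^2)^2(3-4m^2)$.

We begin in the plane. The equivalence below is another description of the planar set found in [5]. The polynomial formula (9) is what will carry it to higher dimensions.

**Lemma 1.** *Let $|a|\le1$ and $\alpha,\beta\in\mathbb R$. There exists $\omega$ such that*

$$\varphi(t,s)=at^3+3\beta t^2s+3\alpha ts^2+\omega s^3$$

*satisfies $|\varphi|\le1$ on the unit circle if and only if*

$$\left\|\begin{pmatrix}d&\kappa\beta\\ \kappa\beta&(\alpha+m/2)/\rho\end{pmatrix}\right\|\le1. \tag{8}$$

*In that case one can take*

$$\omega=\beta(h_1+h_2\alpha+h_3\beta^2), \tag{9}$$

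*where $h_1,h_2,h_3$ depend only on $a$.*

**Proof.** Assume first that $|a|<1$, and set $\tau=1-\beta^2/(1-a^2)$. For $\mu=\mu_\pm$, define

$$\nu=\frac\beta{1-4\mu^2},\qquad \ell=\mu t+\nu s,\qquad \varphi_\pm=3\ell\,(t^2+s^2)-4\ell^3.$$

By (7), $\nu^2=(1-\tau)(1-\mu^2)$. Expanding gives $\varphi_\pm=at^3+3\beta t^2s+3\alpha_\pm ts^2+\omega_\pm s^3$, where

$$\alpha_\pm=\tau\mu_\pm-(1-\tau)a,\qquad \omega_\pm=\beta\Big(\frac{3\tau}{1-4\mu_\pm^2}-(1-\tau)\Big). \tag{10}$$

Put $\tilde\alpha=(\alpha+m/2)/\rho$. Since $|d|<1$, condition (8) means that, for both signs,

$$(1\mp d)(1\mp\tilde\alpha)\ge\kappa^2\beta^2=(1-d^2)(1-\tau).$$

This is equivalent to $|\tilde\alpha+(1-\tau)d|\le\tau$. After multiplication by $\rho$, it becomes

$$\alpha_-\le\alpha\le\alpha_+. \tag{11}$$

*Necessity.* The line $\ell=\frac12$ meets the $t$-axis only at $(1/(2\mu_\pm),0)$, which lies inside the unit circle. It therefore meets the circle at two points with $s\ne0$. At these points $\varphi_\pm=1$, so

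$$\varphi-\varphi_\pm=s^2\big(3(\alpha-\alpha_\pm)t+(\omega-\omega_\pm)s\big)\le0.$$

The linear factor is then nonpositive on the whole chord. Evaluating it at $(1/(2\mu_\pm),0)$ gives $(\alpha-\alpha_\pm)/\mu_\pm\le0$, which is (11).

*Sufficiency.* Condition (11) forces $\tau\ge0$, so $\mu^2+\nu^2\le1$. On the circle we thus have $|\ell|\le1$ and $|\varphi_\pm|=|3\ell-4\ell^3|\le1$. Determine $h_1,h_2,h_3$ from

$$h_1+h_2\mu_\pm=\frac3{1-4\mu_\pm^2},\qquad h_3=\frac{h_2a-h_1-1}{1-a^2}.$$

Then (10) gives $\omega_\pm=\beta(h_1+h_2\alpha_\pm+h_3\beta^2)$. A convex combination of $\varphi_+$ and $\varphi_-$ has the prescribed coefficient $\alpha$ and satisfies (9).

Now let $|a|=1$. Necessity follows by applying the first case to $\theta\varphi$ and letting $\theta\uparrow1$. Conversely, since $|d|=1$, condition (8) forces $\beta=0$ and $\mu_-\le\alpha\le\mu_+$. A convex combination of the forms $3\mu_\pm t(t^2+s^2)-4\mu_\pm^3t^3$ gives the claim, with $h_1=h_2=h_3=0$. □

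Fix a unit vector $e$, and let $P$ be the orthogonal projection onto $e^\perp$. Write a bounded self-adjoint operator $S$ in block form on $\mathbb Re\oplus e^\perp$. When its first entry satisfies $|a|\le1$, associate with it an operator $J$:

$$S=\begin{pmatrix}a&c^*\\ c&Q\end{pmatrix},\qquad J=\begin{pmatrix}d&\kappa c^*\\ \kappa c&\rho^{-1}(Q+\frac m2I)\end{pmatrix}. \tag{12}$$

**Theorem 1.** *Let $r>0$ and $x\in H$. The following assertions are equivalent.*

(i) *Some gradient system on $H$ satisfies $\|F'(u)-F'(v)\|\le2\|u-v\|$ for all $u,v$, and $F'(x+re)-F'(x)=2rS$.*

(ii) *$S=B(e,\cdot)$ for some totally symmetric $B$ with $\|B\|\le1$.*

(iii) *$|a|\le1$ and $\|J\|\le1$.*

*In particular, each of them implies $\mu_-I\le Q\le\mu_+I$.*

**Proof.** If (ii) holds, then $F(z)=B(z,z)$ satisfies (i).

Assume (i), and let $\Pi$ be the plane spanned by $e$ and a unit vector $v\perp e$. Restrict $F(x+\cdot)$ to $\Pi$, project its values onto $\Pi$, and mollify. This gives smooth maps $G_n:\Pi\to\Pi$ with symmetric derivatives and $\|G_n''\|\le2$. The maps

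$$B_n=\frac12\int_0^1G_n''(\theta re)\,d\theta$$

are totally symmetric and have norm at most one. Moreover, $B_n(e,\cdot)=(G_n'(re)-G_n'(0))/(2r)$ tends to the compression of $S$ to $\Pi$.

A limit point of $\{B_n\}$ yields a cubic form as in Lemma 1, with $\beta=\langle c,v\rangle$ and $\alpha=\langle Qv,v\rangle$. Hence $|a|\le1$, and the compression of $J$ to $\Pi$ has norm at most one. Every vector lies in such a plane and $J$ is self-adjoint, so (iii) follows.

Assume (iii). For $z=te+v$ with $v\perp e$, define

$$\Phi(z)=at^3+3t^2\langle c,v\rangle+3t\langle Qv,v\rangle+\langle c,v\rangle\big(h_1\|v\|^2+h_2\langle Qv,v\rangle+h_3\langle c,v\rangle^2\big). \tag{13}$$

On every plane through $e$, this is the form given by (9). Thus $|\Phi|\le1$ on the unit sphere. Let $B$ be the totally symmetric map with $\langle B(z,z),z\rangle=\Phi(z)$. Banach's theorem gives $\|B\|\le1$. Since $B(z,z)=\frac13\nabla\Phi(z)$, we have

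$$\begin{aligned}B(z,z)={}&\big(at^2+2t\langle c,v\rangle+\langle Qv,v\rangle\big)e+2tQv+\tfrac23\langle c,v\rangle(h_1v+h_2Qv)\\&+\big(t^2+\tfrac13h_1\|v\|^2+\tfrac13h_2\langle Qv,v\rangle+h_3\langle c,v\rangle^2\big)c.\end{aligned} \tag{14}$$

Differentiating at $z=e$ gives $B(e,\cdot)=S$, which proves (ii). The last assertion follows from the lower right block of $J$. □

## 3. Local Error Analysis

Let $0<\varepsilon<\frac12$, and let $U[x,s]$ denote a closed ball. Fix a continuous nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. We use the following conditions.

**(H$_1$)** $F:H\to H$ is differentiable, $F'(0)=I$, and $\|F'(u)-F'(v)\|\le2\|u-v\|$ for all $u,v$.

**(H$_2$)** $F$ has a zero $x^*\in U[0,\varepsilon]$.

**(H$_3$)** $F'(u)$ is self-adjoint for all $u$.

**(H$_4$)** $F$ is twice continuously differentiable, and $\|F''(u)-F''(0)\|\le g(\|u\|)$ for all $u$.

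The zero in (H$_2$) is unique, since $\|F'(u)-I\|\le2\varepsilon<1$ on that ball.

A *$k$-value method* starts at $z_0=0$. For $j=1,\dots,k$, it chooses $z_j$ as an arbitrary function of $F(z_0),\dots,F(z_{j-1})$, and it returns $z_k$. It may use $\varepsilon$, $g$ and the fact that $F'(0)=I$. One step of (2) from $x_0=0$, with weights computed from $F(x_0)$, $F'(x_0)$ and $F(y_0)$, is a 2-value method. The methods we construct stop if $F(0)=0$, so in their analysis we assume $x^*\ne0$.

We first expand the frozen Newton iterates

$$w_0=0,\qquad w_{j+1}=w_j-F(w_j).$$

**Lemma 2.** *Suppose that* (H$_1$), (H$_2$) *and* (H$_4$) *hold. Set $r=\|x^*\|$, $e=-x^*/r$ and $S=\frac12F''(0)(e,\cdot)$. Then $F(w_0)=r(e+o(1))$ as $r\to0$, and for each fixed $j\ge1$,*

$$w_j-x^*=2^{j-1}r^{j+1}\big(S^je+o(1)\big),\qquad F(w_j)=2^{j-1}r^{j+1}\big(S^je+o(1)\big). \tag{15}$$

*The remainders are bounded in terms of $j$, $r$ and $g$ alone.*

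**Proof.** Let $r\le\frac13$. For $0\le\theta\le1$ we have $F'(\theta x^*)=I-2\theta rS+O(rg(r))$. Hence

$$w_1-x^*=\int_0^1\big(F'(\theta x^*)-I\big)x^*\,d\theta=r^2Se+O(r^2g(r)).$$

Also $\|w_1-x^*\|\le r^2$ by (H$_1$). This gives the claim for $F(w_0)=-w_1$.

If $\|w_j-x^*\|\le r^2$, then $F(w_j)=(F'(x^*)+E)(w_j-x^*)$ with $\|E\|\le r^2$. Therefore

$$w_{j+1}-x^*=\big(2rS+O(rg(r)+r^2)\big)(w_j-x^*),$$

and $\|w_{j+1}-x^*\|\le(2r+r^2)\|w_j-x^*\|\le r^2$. Since $\|S\|\le1$, induction gives (15). □

We can now prove the upper bounds. Let $T_k$ denote the Chebyshev polynomial of the first kind of degree $k$.

**Theorem 2.** *Suppose that* (H$_1$)–(H$_4$) *hold. The following estimates are uniform in $F$ as $\|x^*\|\to0$.*

(a) *One step of any fixed residual-ratio method from $x_0=0$ satisfies*

$$\|x_1-x^*\|\le\big(\tfrac{\sqrt3}2+o(1)\big)\|x^*\|^3.$$

(b) *For each $k\ge2$, the $k$-value method* (18) *below satisfies*

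$$\|z_k-x^*\|\le\Big(\big(\tfrac{\sqrt3}2\big)^{k-1}+o(1)\Big)\|x^*\|^{k+1}.$$

**Proof.** We use the notation of Lemma 2 and (12). The map $\frac12F''(0)$ is totally symmetric and has norm at most one. By Theorem 1, $\|J\|\le1$, and hence $\|T_k(J)\|\le1$.

(a) Lemma 2 gives $b_0=r^2(\|Se\|^2+o(1))$. We can write

$$x_1=w_2-(p_0-1)F(w_0)-(q_0-1)F(w_1).$$

It follows from (3) and (15) that

$$x_1-x^*=2r^3\big(S^2e-\|Se\|^2e+o(1)\big). \tag{16}$$

Formula (16) does not use (H$_3$). Under (H$_3$) we have $\|Se\|^2=\langle S^2e,e\rangle$, so the leading coefficient is

$$2PS^2e=2(aI+Q)c=\frac{2\rho}\kappa PJ^2e=\frac\rho\kappa PT_2(J)e.$$

By (6), its norm is at most $\sqrt3/2$.

(b) Put $M_i=\langle S^ie,e\rangle$. We claim that there are continuous functions $\Lambda_0,\dots,\Lambda_{k-1}$ on $[-1,1]\times\mathbb R^{k-1}$, depending only on $k$, such that

$$\frac{\rho^{k-1}}\kappa PT_k(J)e=2^{k-1}S^ke-\sum_{j=0}^{k-1}\Lambda_j(M_1,\dots,M_k)S^je. \tag{17}$$

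Indeed, $a=M_1$ and $c=Se-M_1e$. By (12), $\rho J=S+\frac m2I+N$, where

$$Nz=(\rho\kappa-1)\big(\langle z,e\rangle c+\langle z,c\rangle e\big)-m\langle z,e\rangle e.$$

Each $NS^ie$ is a combination of $e$ and $Se$ whose coefficients are continuous in $M_1,M_i,M_{i+1}$. Moreover, $\rho Je=\rho\kappa Se+\rho(d-\kappa a)e$. By induction on $j\ge1$, the vector $(\rho J)^je-\rho\kappa S^je$ is a combination of $e,\dots,S^{j-1}e$ whose coefficients are continuous in $M_1,\dots,M_j$. Since $T_k$ has leading coefficient $2^{k-1}$ and $PS^je=S^je-M_je$, we obtain (17). The same recursion computes the $\Lambda_j$.

The method evaluates $F$ at $w_0,\dots,w_{k-1}$ and forms

$$\eta=\|F(0)\|,\qquad s_0=\frac{F(0)}\eta,\qquad s_j=\frac{F(w_j)}{2^{j-1}\eta^{j+1}}\quad(1\le j<k).$$

With $\widehat M_i=\langle s_1,s_{i-1}\rangle$ for $1\le i\le k$, it returns

$$z_k=w_k-\eta^{k+1}\sum_{j=0}^{k-1}\Lambda_j(\widehat M_1,\dots,\widehat M_k)s_j. \tag{18}$$

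This is well defined, because (H$_1$) gives $\|F(w_1)\|\le\eta^2$ and hence $|\widehat M_1|\le1$.

By Lemma 2, $\eta/r\to1$ and $s_j=S^je+o(1)$. Since $S$ is self-adjoint, $\widehat M_i=M_i+o(1)$ for all $i\le k$. The $\Lambda_j$ are uniformly continuous on compact sets, so (15) and (17) give

$$z_k-x^*=r^{k+1}\Big(\frac{\rho^{k-1}}\kappa PT_k(J)e+o(1)\Big).$$

The estimate follows from (6). □

The next statement removes the normalization from part (a).

**Corollary 1.** *Let $H$ be finite-dimensional. Let* (1) *be a $C^2$ gradient system near a zero $x^*$, with $F'(x^*)$ positive definite. Set $\|u\|_*^2=\langle F'(x^*)u,u\rangle$, and let $\gamma>\frac12\|F'(x^*)^{-1}F''(x^*)\|_*$. Then every residual-ratio method with the ratio* (4), *started sufficiently near $x^*$, converges to $x^*$, and*

$$\|x_{n+1}-x^*\|_*\le\tfrac{\sqrt3}2\gamma^2\|x_n-x^*\|_*^3. \tag{19}$$

**Proof.** Choose $\gamma_1<\gamma$ satisfying the same strict inequality. Equip $H$ with the inner product $\langle F'(x_n)\cdot,\cdot\rangle$, and consider

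$$z\mapsto\gamma_1F'(x_n)^{-1}F(x_n+z/\gamma_1).$$

For $x_n$ near $x^*$, this map satisfies (H$_1$)–(H$_4$) on a ball of fixed radius, with $g$ independent of $x_n$. Its residual ratio is (4). The proof of Theorem 2(a) uses the conditions only on $U[0,2r]$, so it applies. The ratio of the new norm to $\|\cdot\|_*$ tends uniformly to one as $x_n\to x^*$. This proves (19) near $x^*$, and convergence follows. □

**Remark 1.** If $F'(x^*)$ is a multiple of $I$, the Euclidean ratio used in [1,3,4] differs from (4) by a factor $1+o(1)$. Corollary 1 then holds for that ratio too.

We turn to lower bounds. Let $X$ be $\mathbb R^{k+1}$ or $\ell^2$, with standard basis $e_0,e_1,\dots$, and put $X_j=\operatorname{span}\{e_0,\dots,e_j\}$. A symmetric bilinear map $B:X\times X\to X$ with $\|B\|\le1$ is called a *chain* if $B(z,z)\in X_{j+1}$ whenever $z\in X_j\ne X$. By (14), the map constructed in Theorem 1 is a chain whenever $e=e_0$ and $S$ is tridiagonal.

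**Lemma 3.** *Let $B$ be a chain, let $\eta\in\mathbb R$, and let $\xi=\sum_j\xi_je_j$ be a zero of*

$$G(z)=\eta e_0+z+B(z,z)$$

*with $\|\xi\|\le\varepsilon$. Assume that $\dim H\ge2k$ if $X=\mathbb R^{k+1}$, and that $\dim H=\infty$ if $X=\ell^2$. Then every $k$-value method has error at least $|\xi_k|$ on some quadratic $F$ satisfying* (H$_1$), (H$_2$) *and* (H$_4$). *If $B$ is totally symmetric, $F$ also satisfies* (H$_3$). *For one step of* (2) *and $X=\mathbb R^3$, it suffices that $\dim H\ge3$.*

**Proof.** We construct an isometry $V:X\to H$, with $Ve_j=u_j$, and take

$$F(z)=\eta u_0+z+VB(V^*z,V^*z).$$

Every such $F$ satisfies the stated conditions, with $x^*=V\xi$.

Choose a unit vector $u_0$, and give the method the value $\eta u_0$ at $z_0=0$. When it asks for the value at $z_j$, where $1\le j<k$, choose a unit vector $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to $z_1,\dots,z_j$. Give it the value

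$$\eta u_0+z_j+\sum_{i\le j}\langle B(\zeta_j,\zeta_j),e_i\rangle u_i,\qquad\text{where }\ \zeta_j=\sum_{i<j}\langle z_j,u_i\rangle e_i.$$

After it returns $z_k$, choose the remaining $u_i$ orthonormal and orthogonal to $u_0,\dots,u_{k-1}$ and $z_1,\dots,z_{k-1}$. Choose the sign of $u_k$ so that $\xi_k\langle z_k,u_k\rangle\le0$.

Then $V^*z_j=\zeta_j$ for $1\le j<k$. Since $B$ is a chain, the values supplied are the true values of $F$. Moreover,

$$\|z_k-V\xi\|\ge|\langle z_k,u_k\rangle-\xi_k|\ge|\xi_k|.$$

For (2) we have $z_1=-\eta u_0$, so three dimensions allow all these choices. □

The next theorem shows that both constants in Theorem 2 are optimal.

**Theorem 3.** *Let $k\ge2$ and $\dim H\ge2k$. For every $k$-value method, there is a quadratic $F$ satisfying* (H$_1$)–(H$_4$) *such that*

$$\|z_k-x^*\|\ge\Big(\big(\tfrac{\sqrt3}2\big)^{k-1}-o(1)\Big)\varepsilon^{k+1}\qquad(\varepsilon\to0). \tag{20}$$

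*The remainder does not depend on the method. For one step of* (2), *with any operator weights computed from $F(x_0)$, $F'(x_0)$ and $F(y_0)$, the bound with $k=2$ holds whenever $\dim H\ge3$.*

**Proof.** Let $J$ be the symmetric tridiagonal matrix of size $k+1$ with zero diagonal and successive off-diagonal entries

$$\tfrac1{\sqrt2},\ \underbrace{\tfrac12,\dots,\tfrac12}_{k-2},\ \tfrac1{\sqrt2}.$$

In $\langle Jz,z\rangle$, apply $\sqrt2|st|\le s^2+t^2/2$ to the two end terms, with $s$ the end coordinate. Apply $|st|\le(s^2+t^2)/2$ to the other terms. This gives $\|J\|\le1$.

Take $e=e_0$ and $a=0$, so that $m=d=0$, $\kappa=1$ and $\rho=\sqrt3/2$. The operator $S$ corresponding to $J$ in (12) is tridiagonal. Its first off-diagonal entry is that of $J$, and the others are multiplied by $\rho$. Hence

$$\langle S^ke_0,e_k\rangle=\rho^{k-1}2^{1-k}. \tag{21}$$

Let $B$ be the totally symmetric chain (14), and set $\eta=\varepsilon-\varepsilon^2$. The map $z\mapsto-\eta e_0-B(z,z)$ is a contraction of $U[0,\varepsilon]$ into itself. Its fixed point $\xi$ is a zero of $G$, and $\|\xi+\eta e_0\|\le\varepsilon^2$. Thus $\|\xi\|/\varepsilon\to1$ and $-\xi/\|\xi\|\to e_0$.

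The frozen Newton iterates of $G$ satisfy $w_{j+1}=-\eta e_0-B(w_j,w_j)$, so $w_k\in X_{k-1}$. By Lemma 2 and (21),

$$|\xi_k|=|\langle w_k-\xi,e_k\rangle|=\big(\rho^{k-1}+o(1)\big)\varepsilon^{k+1}.$$

Lemma 3 completes the proof. □

It remains to establish the other entries of Table 1.

**Proposition 1.** *Let $k\ge2$ and $\dim H\ge2k$. If* (H$_3$) *is dropped from* (H$_1$)–(H$_4$), *the optimal constant for $k$-value methods is $2^{k-1}$, attained by $w_k$, and the constant of every residual-ratio method is $4$. The constant of $w_k$ remains $2^{k-1}$ under* (H$_3$).

**Proof.** The upper bounds follow from (15), (16) and $\|S\|\le1$.

Let $W$ be the shift $We_j=e_{j+1}$ on $e_0^\perp$, with $We_k=0$ if $X=\mathbb R^{k+1}$. For $0<\beta\le1$ and $z=te_0+v$ with $v\perp e_0$, define

$$B_\beta(z,z)=\beta(t^2-\|v\|^2)e_1+2tWv. \tag{22}$$

Since $Wv\perp e_1$, we have $\|B_\beta(z,z)\|\le\|z\|^2$. Banach's theorem, applied to the bilinear forms $\langle B_\beta(\cdot,\cdot),w\rangle$, gives $\|B_\beta\|\le1$. Thus $B_\beta$ is a chain. For $S=B_1(e_0,\cdot)$ we have $S^ke_0=e_k$, and the proof of Theorem 3 yields the lower bound $2^{k-1}$.

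Next take $G$ with $B(z,z)=(t^2-s^2)e_1-2ts\,e_0$, where $t,s$ are the first two coordinates of $z$. Then $\|Se_0\|=1$ and $S^2e_0=-e_0$, so (16) gives the constant $4$.

Finally, $B(z,z)=t^2e_0$ is totally symmetric and has $Se_0=e_0$. By (15), this proves the last assertion. □

## 4. Convergence Analysis at a Fixed Distance

We now fix $\varepsilon$ and let the number of function values grow. Condition (H$_4$) is no longer needed, so, as in [1], the assumptions concern only the first derivative.

Let $E_k(\varepsilon)$ be the infimum, over all $k$-value methods, of the worst error under (H$_1$)–(H$_3$). Define

$$\sigma=\frac{\sqrt3\,\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad R=\frac{\sigma}{1+\sqrt{1-\sigma^2}}=\frac{\sqrt3\,\varepsilon}{\sqrt{1-\varepsilon^2}+\sqrt{1-4\varepsilon^2}}. \tag{23}$$

The Lipschitz inequality places the spectrum of $F'(x^*)$ in $[1-2\varepsilon,1+2\varepsilon]$. The Chebyshev rate for that interval is $2\varepsilon/(1+\sqrt{1-4\varepsilon^2})$. Since $\sigma<2\varepsilon$, the number $R$ is strictly smaller.

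The method in the next proof is constrained vector extrapolation, as in [15], and isolated eigenvalues are treated as in [16]. The gain comes from Theorem 1.

**Theorem 4.** *If $\dim H=\infty$ and $0<\varepsilon<\frac12$, then*

$$\lim_{k\to\infty}E_k(\varepsilon)^{1/k}=R.$$

*The bound $\limsup_{k\to\infty} E_k(\varepsilon)^{1/k}\le R$ holds in every dimension.*

**Proof.** *Upper bound.* Put $r=\|x^*\|$, $e=-x^*/r$, $A=F'(x^*)$ and $K=(1+2\varepsilon)/(1-2\varepsilon)$. Theorem 1 applies to $S=(I-A)/(2r)$. Hence the spectrum of the compression of $A$ to $e^\perp$ lies in

$$\mathcal I=[1+rm-2r\rho,\ 1+rm+2r\rho]\subset[1-2\varepsilon,1+2\varepsilon].$$

Since $(1+rm)^2-(1-r^2)(1-m^2)=(r+m)^2$, we have

$$\frac{2r\rho}{1+rm}\le\frac{\sqrt3\,r}{\sqrt{1-r^2}}\le\sigma. \tag{24}$$

The spectral subspace of $A$ lying strictly above $\mathcal I$ meets $e^\perp$ only at zero, so its dimension is at most one. The same holds below $\mathcal I$. The spectrum of $A$ is therefore contained in $\mathcal I\cup\{t_1,t_2\}$ for some $t_1,t_2\in[1-2\varepsilon,1+2\varepsilon]$.

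For $n\ge3$, define

$$\pi(t)=\Big(1-\frac t{t_1}\Big)\Big(1-\frac t{t_2}\Big)\frac{T_{n-2}\big((1+rm-t)/(2r\rho)\big)}{T_{n-2}\big((1+rm)/(2r\rho)\big)}.$$

By (24) and the inequality $T_{n-2}(1/\sigma)\ge\frac12R^{2-n}$,

$$\|\pi(A)\|\le2K^2R^{n-2}. \tag{25}$$

We have $\pi(0)=1$, and all zeros of $\pi$ lie in $[1-2\varepsilon,1+2\varepsilon]$. Expand $\pi$ in powers of $1-t$. For each zero $t'$, the absolute values of the coefficients of $1-t/t'$ sum to at most $K$. The coefficient vector of $\pi$ therefore belongs to the compact set

$$\Gamma=\Big\{\lambda\in\mathbb R^{n+1}:\ \sum_j\lambda_j=1,\ \ \sum_j|\lambda_j|\le K^n\Big\}.$$

A cycle of the method starts from a point $w_0$ and computes $w_{j+1}=w_j-F(w_j)$ for $0\le j<n$. It chooses $\lambda\in\Gamma$ minimizing $\|\sum_{j=0}^n\lambda_jF(w_j)\|$ and returns $w^+=\sum_j\lambda_jw_j$. A cycle uses $n+1$ values.

Let $\Delta=\|w_0-x^*\|\le1$. By (H$_1$),

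$$w_j-x^*=(I-A)^j(w_0-x^*)+O(\Delta^2),\qquad F(w_j)=A(w_j-x^*)+O(\Delta^2),$$

with constants depending only on $n$ and $\varepsilon$. Compare the minimizer with the coefficient vector of $\pi$. Using (25) and $\|A\|\|A^{-1}\|\le K$, we get

$$\|w^+-x^*\|\le2K^3R^{n-2}\Delta+O(\Delta^2)\le3K^3R^{n-2}\Delta$$

whenever $\Delta\le\Delta_0$, for some $\Delta_0=\Delta_0(n,\varepsilon)>0$. Take $n$ so large that $3K^3R^{n-2}<1$.

To reach this neighborhood, start at $0$ and repeatedly project $z-F(z)$ onto $U[0,\varepsilon]$. Each such step multiplies the error by at most $2\varepsilon$. The number of steps needed is therefore bounded in terms of $n$ and $\varepsilon$. Running cycles from then on gives

$$\limsup_{k\to\infty}E_k(\varepsilon)^{1/k}\le\big(3K^3R^{n-2}\big)^{1/(n+1)}.$$

The right side tends to $R$ as $n\to\infty$.

*Lower bound.* Fix $0<r<\varepsilon$ and $0<\theta<1$. Choose $m=-r$, which gives equality in the first inequality of (24), and let $a=3m-4m^3$. On $X=\ell^2$, with $W$ as in (22), take

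$$e=e_0,\qquad c=\beta e_1,\qquad Q=-\frac m2I+\frac{\theta\rho}2(W+W^*).$$

For $\beta=0$ we have $\|J\|\le\max\{|d|,\theta\}<1$. Hence, for small $\beta>0$, formula (14) defines a totally symmetric chain $B$.

We seek a zero $\xi=-re_0+v$ of $G$, where $v=\sum_{j\ge1}v_je_j$. The component of $G(\xi)=0$ in $e_0^\perp$ is

$$\begin{aligned}&(I-2rQ)v+\tfrac23\beta v_1(h_1v+h_2Qv)\\&\qquad+\beta\big(r^2+\tfrac13h_1\|v\|^2+\tfrac13h_2\langle Qv,v\rangle+h_3\beta^2v_1^2\big)e_1=0.\end{aligned} \tag{26}$$

The operator $I-2rQ$ is invertible, because $\|Q\|\le1$. The implicit function theorem gives a solution $v=v(\beta)$ that tends to zero with $\beta$. It is nonzero for $\beta>0$, since $v=0$ would give $\beta r^2=0$. For small $\beta$ we have $\|\xi\|\le\varepsilon$. Choose $\eta$ so that the $e_0$-component of $G(\xi)$ also vanishes.

For $j\ge2$, the $j$th coordinate of (26) has the form

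$$v_{j-1}+v_{j+1}=\frac2{\sigma'}v_j.$$

Here $\sigma'$ is independent of $j$, and it tends to $\theta\sqrt3\,r/\sqrt{1-r^2}\in(0,1)$ as $\beta\to0$. The square-summable solutions of this recurrence are

$$v_j=v_1(R')^{j-1},\qquad R'=\frac{\sigma'}{1+\sqrt{1-\sigma'^2}}.$$

In particular, $v_1\ne0$. Lemma 3 gives $E_k(\varepsilon)\ge|v_1|(R')^{k-1}$ for every $k$, so $\liminf_{k\to\infty} E_k(\varepsilon)^{1/k}\ge R'$. Finally, let $\beta\to0$, then $\theta\to1$ and $r\to\varepsilon$. In this limit $R'\to R$. □

Without symmetry, the rate of the frozen Newton method cannot be improved.

**Proposition 2.** *Let $\dim H=\infty$ and $0<\varepsilon<\frac12$. If* (H$_3$) *is dropped from the definition of $E_k$, then $E_k(\varepsilon)^{1/k}\to2\varepsilon$.*

**Proof.** The projected iteration above gives the upper bound. For the lower bound, use the chain (22) on $\ell^2$ with $\eta=r\in(0,\varepsilon)$. The vector

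$$\xi=-re_0+v_1\sum_{j\ge1}(2r)^{j-1}e_j$$

is a zero of $G$ if $v_1+\beta\big(r^2-v_1^2/(1-4r^2)\big)=0$. This equation has a nonzero root that tends to zero with $\beta$. Apply Lemma 3 with small $\beta>0$, and let $r\to\varepsilon$. □

## 5. Examples

**Example 1.** The systems in Theorem 3 depend on the method. For real weights, one system suffices. Let $F$ be the gradient of

$$f(t,u,v)=\frac12(t^2+u^2+v^2)+\frac{u}{12\sqrt2}\big(12t^2+12\sqrt3\,tv-6v^2-5u^2\big).$$

The cubic part is $\Phi/3$ for the matrix $J$ of Theorem 3 with $k=2$, where $(h_1,h_2,h_3)=(-\frac32,0,\frac12)$. Thus $F(z)=z+B(z,z)$ with $\|B\|\le1$, and $x^*=0$. For $S=B(e_0,\cdot)$ we have

$$Se_0=\big(0,\tfrac1{\sqrt2},0\big),\qquad S^2e_0=\big(\tfrac12,0,\tfrac{\sqrt3}4\big).$$

Start at $x_0=\varepsilon e_0$. Then $F'(x_0)=I+2\varepsilon S$ and $y_0=\varepsilon^2F'(x_0)^{-1}Se_0$. The two corrections in (2) are $\varepsilon(e_0+O(\varepsilon))$ and $\varepsilon^2(Se_0+O(\varepsilon))$. The two-step Newton point is

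$$F'(x_0)^{-1}\big(2\varepsilon Sy_0-B(y_0,y_0)\big)=\varepsilon^3\big(1,0,\tfrac{\sqrt3}2\big)+O(\varepsilon^4).$$

Real weights move this point parallel to the plane spanned by the corrections, and that plane has unit normal $e_2+O(\varepsilon)$. Hence

$$\min_{p_0,q_0\in\mathbb R}\|x_1\|=\tfrac{\sqrt3}2\varepsilon^3+O(\varepsilon^4).$$

This bound applies even to weights chosen with knowledge of $x^*$, and it shows that the constant in (19) cannot be lowered.

Here $b_0=\frac12\varepsilon^2+O(\varepsilon^3)$. The weights $p_0=1+\lambda b_0$ and $q_0=1$ give

$$x_1=\varepsilon^3\big(1-\tfrac\lambda2,0,\tfrac{\sqrt3}2\big)+O(\varepsilon^4).$$

Among these weights, only the coefficient $\lambda=2$ prescribed in (3) is optimal.

**Example 2.** Example 4 of [1] is the gradient system

$$F(t_1,t_2,t_3)=\Big(\mathrm e^{t_1}-1,\ t_2,\ \tfrac{\mathrm e-1}2t_3^2+t_3\Big).$$

It has $x^*=0$, $F'(0)=I$ and $\frac12\|F''(0)\|=(\mathrm e-1)/2$. Along the third axis, the two-step Newton method has asymptotic error constant $(\mathrm e-1)^2/2\approx1.476$. By Corollary 1 and Remark 1, the methods called LW, RW and CM in [1] have asymptotic constant at most $\sqrt3(\mathrm e-1)^2/8\approx0.639$ in every direction.

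**Example 3.** Table 2 evaluates the rates of Section 4.

**Table 2.** Linear rate per function value when only the Jacobian at the starting point is available and $\dim H=\infty$.

| $\varepsilon$ | Optimal, general systems | Chebyshev rate on $[1-2\varepsilon,1+2\varepsilon]$ | Optimal, gradient systems |
|---|---|---|---|
| 0.10 | 0.2000 | 0.1010 | 0.0877 |
| 0.25 | 0.5000 | 0.2679 | 0.2361 |
| 0.40 | 0.8000 | 0.5000 | 0.4569 |

## 6. Conclusions

We determined how much the weights in (2) can improve one step near a solution when they use only the data of that step. On smooth gradient systems of dimension at least three, the best constant in the Hessian metric is $\sqrt3/2$, and the residual-ratio weights attain it. On general systems, the unweighted method is already optimal. Theorem 1 also gives the optimal constant for $k$ function values in dimension at least $2k$, and the optimal linear rate from one Jacobian in infinite dimension.

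The lower bounds concern deterministic methods with one Jacobian, evaluated at the starting point. They do not cover weights that use data from earlier steps, which [1] also permits. Nor do they assert that the worst case recurs along a whole orbit. These questions, and the exact constant for fixed $k$ without (H$_4$), are not settled here.
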